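# A disturbance threshold for approximating state feedback by a linear baseline plus learnable Youla dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every locally exponentially stabilizing controller of an input-affine system can be written as a linear baseline plus stable Youla dynamics driven by an innovation signal. We ask whether recurrent networks can replace these dynamics with uniformly small closed-loop error. We consider bounded additive disturbances acting on all state coordinates, and a static target feedback whose closed loop is incrementally exponentially stable. Let $\chi$ be the worst-case Lyapunov exponent of the baseline along the target's trajectories. If $\chi<0$, linear recurrent units achieve any accuracy. If $\chi>0$ and an irreducibility condition holds, a finite-dimensional $C^1$ policy can go below a fixed error only if its recurrent cell reproduces a closed-loop vector field of the plant exactly on an open set. For the cart–pendulum held beyond an explicit tilt angle, this excludes all cells built from arithmetic, exponentials and logarithms, whatever their size or readout. In a planar example, such cells cannot even keep the state bounded from a sharp disturbance level on. A state-dependent gate removes the obstruction when the baseline is the linearization of the target.

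## 1. Introduction

Youla parametrizations allow a learning algorithm to search over stabilizing controllers by searching over a stable dynamical system, the Youla parameter. Their expressivity is usually justified in two steps: every stabilizing controller has a stable parameter, and stable recurrent networks approximate that parameter.

For linear plants, Wang et al. (2023) establish both steps. For nonlinear plants, the first step is available around a globally stabilizing or contracting baseline (Furieri et al., 2022; Barbara et al., 2025); see the tutorial of Furieri et al. (2026). The second rests on the fading-memory theorem of Boyd and Chua (1985), of which Bainier et al. (2026) give a state-space version.

Building on Imura and Yoshikawa (1997), Furieri (2026) completes the first step using only a linear gain $K$ that stabilizes the linearization. The resulting class contains controllers that work far beyond the region where $K$ does. That paper implements the parameter with linear recurrent units (Orvieto et al., 2023). It also multiplies their output by a state-dependent gate, which its completeness proof does not need.

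With a baseline that is only local, the two steps need not combine. We therefore ask: *which controllers remain within reach once the Youla dynamics must be a recurrent network, and does the gate change the answer?*

It is classical that internal model control of an unstable plant is not internally stable (Morari and Zafiriou, 1989). That does not settle the question. With an exact model and exact initialization, a network might cancel the unstable response, just as a linear parameter can meet finitely many interpolation conditions. We show that for nonlinear plants this escape is generally closed.

### Contributions

> Under Assumptions 1 and 2 below, once the baseline expands perturbations along the target's trajectories, an ungated Youla policy can be approximately correct only by containing an exact model of the plant.

Theorem 1 proves this, together with universality on the other side of the threshold. The error floor does not depend on the dimension, weights or readout of the network. It holds even though the Youla parameter itself can be approximated to any accuracy. We derive the following consequences.

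- Above the threshold, for analytic drift and fixed input directions, linear recurrences achieve arbitrary accuracy exactly when the plant's nonlinearity is matched (Corollary 1).
- For fixed underactuated input directions, no countable collection of finitely parametrized cells avoids the floor for generic drifts (Corollary 2).
- If $K$ is the linearization of the target, a static gate restores universality (Proposition 1). Furieri et al. (2025) showed that gating enlarges a policy class. Here the gap is bounded below uniformly in network size.
- For every stabilizing baseline, the cart–pendulum is above the threshold at sufficiently tilted operating points (Proposition 2). A planar plant loses boundedness at an exactly computed disturbance level (Proposition 3).

The classical internal model principles conclude that a regulator contains a model of the exogenous signals (Francis and Wonham, 1976; Sontag, 2003). Our conclusion concerns the plant, and it assumes neither exact regulation nor robustness.

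*Notation:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced norm. A prime denotes a Jacobian, $g_i$ is the $i$th column of $g$, and $\mathbf e_i$ is the $i$th unit vector. A *box* is a nonempty product of open intervals.

## 2. Main Result

Consider
$$\dot x=f(x)+g(x)u+w,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the maps $f,g$ are $C^2$, and $f(0)=0$. The disturbance is any measurable signal with values in a compact convex set $W\subset\mathbb R^n$ whose interior contains $0$.

Fix $K$ such that $f'(0)+g(0)K$ is Hurwitz. An *ungated policy* is
$$Q:\quad\begin{cases}\dot{\hat x}=f(x)-s(e)+g(x)u,\qquad e=x-\hat x,\\ \dot q=a(q,e),\\ u=K\hat x+h(q,e),\end{cases}\tag{2}$$
where $q\in\mathbb R^{n_q}$ and $s,a,h$ are $C^1$. We call $(s,a)$ the *cell* and $h$ the *readout*. A *gated policy* uses $u=K\hat x+D(x)h(q,e)$ instead, where $D$ is $C^1$ and $\|D\|\le1$. Since $\dot e=s(e)+w$, the memory $z=(e,q)$ is driven by the disturbance alone.

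A policy is *linear recurrent* if $h(0,0)=0$ and, for some $\lambda>0$ and $N$,
$$s(e)=-\lambda e,\qquad \dot q_j=-j\lambda q_j+e,\quad j=2,\dots,N.\tag{3}$$
Such policies, gated or not, are locally exponentially stabilizing by the main theorem of Furieri (2026).

The target is a $C^1$ feedback $\kappa$ with $\kappa(0)=0$. Its closed loop is
$$\dot\xi=F(\xi)+w,\qquad F=f+g\kappa.\tag{4}$$

**Assumption 1.** There is a compact set $\Omega\ni0$ that is forward invariant for (4) under all disturbances. There are $c,\mu>0$ such that any two solutions in $\Omega$ with the same disturbance satisfy
$$|\xi^1(t)-\xi^2(t)|\le ce^{-\mu t}|\xi^1(0)-\xi^2(0)|.$$

Every locally exponentially stabilizing $\kappa$ satisfies this for small $W$, on a Lyapunov ellipsoid. Starting both loops at rest, define
$$E(Q)=\sup_w\,\sup_{t\ge0}\big(|x(t)-\xi(t)|+|u(t)-\kappa(\xi(t))|\big),$$
with $E(Q)=\infty$ if a solution escapes in finite time. The construction in Furieri (2026),
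$$a=F(q+e)-s(e),\qquad h=\kappa(q+e)-Kq,\tag{5}$$
gives $E(Q)=0$. Its cell contains a copy of the plant.

Let $\mathcal R\subset\Omega$ be the set that (4) can reach from $0$. Linearizing the baseline loop along a target trajectory, with the residual input $u-Kx$ held fixed, gives the matrix
$$\mathcal A(x)=f'(x)+\sum_{i=1}^m\kappa_i(x)g_i'(x)+g(x)K.$$
Let $\Phi_{\xi_0,w}$ solve $\dot\Phi=\mathcal A(\xi(t))\Phi$ with $\Phi(0)=I$, where $\xi$ solves (4) from $\xi_0$. Set
$$\Gamma(t)=\sup_{\xi_0\in\mathcal R,\,w}\|\Phi_{\xi_0,w}(t)\|,\qquad \chi=\lim_{t\to\infty}\frac{\log\Gamma(t)}t.$$
The limit exists because $\Gamma$ is submultiplicative. It is a worst-case version of the conditional Lyapunov exponent of Pecora and Carroll (1990).

**Remark 1 (The threshold).** The exponent $\chi$ is negative for small $W$, because $\mathcal A(0)$ is Hurwitz, and it can only increase with $W$. It is positive whenever some $\bar x\in\Omega$ satisfies $-F(\bar x)\in W$ and $\mathcal A(\bar x)$ has an eigenvalue with positive real part. Indeed, such an equilibrium lies in $\overline{\mathcal R}$ by Assumption 1.

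**Assumption 2.** The matrices $\mathcal A(x)$, $x\in\mathcal R$, have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$.

**Theorem 1.** *Let Assumption 1 hold.*

*(Universality) If $\chi<0$, there are ungated linear recurrent policies, with polynomial readouts, whose error $E(Q)$ is arbitrarily small.*

*(Internal model) If $\chi>0$ and Assumption 2 holds, there is $\varepsilon_0>0$, depending only on $f,g,\kappa,K,W$, such that every ungated policy with $E(Q)<\varepsilon_0$ has the following properties.*

*i) On the reachable set of the closed loop, the plant state $x$ is exactly a function of the memory $z$.*

*ii) There are vectors $\hat x_0,q_0$, a matrix $H$ and a box $U\subset\mathbb R^n$ such that, for all $e\in U$,*
$$f(\hat x_0+e)+g(\hat x_0+e)\big(K\hat x_0+h(q_0,e)\big)=s(e)+Ha(q_0,e).\tag{6}$$

The proof is in Appendix A. In (6), the readout can account only for the actuated directions. The remaining directions must be supplied by the cell, at a frozen hidden state and followed by a linear map. Universal approximation theorems cannot provide such an identity.

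**Remark 2 (Other operating points).** The proof of the internal model statement does not use that $\mathcal A(0)$ is Hurwitz. It is valid for any fixed initial state of the loop (1)–(2). It uses the origin only as an equilibrium of (4) under a disturbance value in the interior of $W$. The statement therefore also holds with the origin replaced by any $\bar x$ such that $-F(\bar x)\in\operatorname{int}W$. In that case $W$ need not contain $0$.

## 3. Consequences for recurrent architectures

For linear recurrences, the obstruction (6) has a converse.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $\chi>0$. Let $f$ be real analytic, and let $g(x)=B\beta(x)$ with $B$ of full column rank and $\beta(x)$ invertible. Then ungated linear recurrent policies achieve arbitrarily small error if and only if*
$$f(x)-f'(0)x\in\operatorname{Im}B\quad\text{for all }x.\tag{7}$$
*If (7) fails, every ungated policy with a linear cell has $E(Q)\ge\varepsilon_0$.*

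*Proof.* Suppose a linear cell achieves $E(Q)<\varepsilon_0$, and let $\ell\perp\operatorname{Im}B$. By (6), $\ell^\top f$ is affine on a box, hence everywhere. This gives (7).

Conversely, assume (7). The columns of $\mathcal A(x)-f'(0)$ lie in $\operatorname{Im}B$, so every $\mathcal A(x)$ preserves the controllable subspace of $(f'(0),B)$. By Assumption 2, this pair is controllable. Pole placement lets us write
$$f(x)+g(x)u=A_1x+B(\phi(x)+\beta(x)u),$$
where $A_1$ has eigenvalues $-1,\dots,-n$ and $\phi(0)=0$. Put $\nu=\phi+\beta\kappa$, let $\pi$ be the characteristic polynomial of $A_1$, and take $\lambda=1$ in (3).

Given $\delta>0$, we construct an $\mathbb R^m$-valued signal $y$ such that $y,\dots,y^{(n)}$ are polynomials in $z$ without constant term and
$$|\pi(\partial_t)y-\nu(\xi)|\le3\delta\quad\text{for all }w,t.\tag{8}$$

Extend $w$ by zero to negative times. Let $\mathcal P$ consist of the polynomials without constant term in finitely many convolutions $\varphi*w_i$, with $\varphi\in C_c^\infty(0,\infty)$. This class is closed under delay and differentiation, and each member is bounded uniformly in $w$ and $t$. Lemma A.1 gives $p\in\mathcal P^m$ within $\delta$ of $\nu(\xi)$.

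The signal $p$ is the convolution of the bounded, uniformly Lipschitz signal $\pi(\partial_t)p$ with the integrable impulse response of $1/\pi$. A Riemann sum therefore gives $y=\sum_ic_i\,p(\cdot-\tau_i)\in\mathcal P^m$ with $|\pi(\partial_t)y-p|\le\delta$.

Write each kernel occurring in $y$ as
$$\varphi(\tau)=\sigma(1-\sigma)^n\psi(\sigma),\qquad\sigma=e^{-\tau},$$
and replace $\psi\in C_c^\infty(0,1)$ by a polynomial that is close in $C^n[0,1]$. The new kernel $\tilde\varphi$ is a combination of the functions $e^{-j\tau}$, $j\ge1$. It vanishes to order $n$ at $\tau=0$, so $(\tilde\varphi*w_i)^{(j)}=\tilde\varphi^{(j)}*w_i$ for $j\le n$. Its derivatives up to order $n$ are $L^1$-close to those of $\varphi$. This yields (8).

Now set $V=\pi(\partial_t)y$ and
$$X=\int_0^te^{A_1\tau}w(t-\tau)\,d\tau+\operatorname{adj}(\partial_tI-A_1)By.$$
For $N$ large, both are polynomials in $z$ without constant term. They satisfy $\dot X=A_1X+BV+w$ and $X(0)=0$. Choose
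$$h=\beta(X)^{-1}(V-\phi(X))-K(X-e).$$
Uniqueness of solutions gives $x=X$. Since $A_1$ is Hurwitz, (8) gives $E(Q)=O(\delta)$. ∎

Other architectures do not remove the obstruction. Call an *architecture* any countable union of families of cells, each jointly $C^1$ in $(q,e)$ and a finite-dimensional weight vector. This allows unbounded width and depth.

**Corollary 2.** *Fix an architecture, and let the ranges of $g(x)$ lie in one proper subspace. Give $\{f\in C^2:f(0)=0\}$ the topology of $C^2$ convergence on compact sets. For $f$ outside a meagre set, whenever Assumptions 1 and 2 hold with $\chi>0$, every ungated policy with a cell from the architecture has $E(Q)\ge\varepsilon_0$.*

*Proof.* Take $\ell\ne0$ with $\ell^\top g\equiv0$. Fix a family with $d$ weights, and fix $J>d+n+2n_q$ distinct nonzero rational points $x_j$.

If (6) holds at these points, then $(\ell^\top f(x_j))_j\in\mathbb R^J$ lies in the image of a $C^1$ function of the weights, $\hat x_0$, $q_0$ and $H^\top\ell$. That image is a countable union of compact null sets, hence meagre. Evaluation at the $x_j$ is a continuous open map, so the corresponding set of $f$ is meagre. Take the countable union over all families and tuples of points. ∎

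The gate behaves differently, because it feeds back the actual plant state.

**Proposition 1.** *Let Assumption 1 hold, and let $K=\kappa'(0)$. Whatever the value of $\chi$, gated linear recurrent policies with one fixed diagonal gate achieve arbitrarily small error.*

*Proof.* Let $r(x)=\kappa(x)-Kx=o(|x|)$. Using a cutoff and a large constant $M$, choose a gate equal to $\operatorname{diag}(r(x))/M$ within distance $1$ of $\Omega$.

Given $\delta>0$, take $\lambda$ so large that $|e|\le\delta$ at all times. Lemma A.1 gives a polynomial $P$ with $P(0)=0$ and $|P(z)-\xi|\le\delta$. Let $\sigma:\mathbb R^n\to[0,1]$ be smooth, with $\sigma(0)=0$ and $\sigma=1$ outside the $\delta$-ball. Set $h=M\sigma(P(z))(1,\dots,1)^\top$.

While $d=x-\xi$ satisfies $|d|\le1$,
$$u=\kappa(x)-Ke-\big(1-\sigma(P(z))\big)r(x).$$
The last term vanishes unless $|\xi|\le2\delta$, so it is $o(\delta+|d|)$. Hence, uniformly in $w$ and $t$,
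$$\dot d=F'(\xi)d+o(\delta+|d|)+O(\delta).$$
The set $\mathcal R$ is open (Appendix A), so we may differentiate the inequality in Assumption 1. This bounds the transition matrices of $F'(\xi(t))$ by $ce^{-\mu(t-\tau)}$. Lemma A.2 now gives $E(Q)=O(\delta)$. ∎

## 4. Examples

Call a map *exp-definable* if its graph is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This class contains all finite compositions of arithmetic operations, $\exp$ and $\log$, and it is closed under solving equations that have unique solutions.

It therefore contains stacked linear recurrences, continuous-time LSTM and GRU cells, selective state-space cells and recurrent equilibrium networks, with tanh, sigmoid, softplus or SiLU activations. The use of this structure for neural networks goes back to Macintyre and Sontag (1993). Below, only the cell must be exp-definable. The readout is any $C^1$ map.

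We use two published results. The structure above is o-minimal, so its definable sets admit cell decompositions (Wilkie, 1996). No restriction of the sine function to a nonempty open interval is exp-definable (Bianconi, 1997).

**Lemma 1.** *Suppose that*
$$\alpha_0(\tau)+\sum_{j=1}^J\big(\alpha_j(\tau)\cos j\tau+\beta_j(\tau)\sin j\tau\big)=0$$
*on an open interval, with exp-definable coefficients. Then all coefficients vanish at some common point. In particular, a trigonometric polynomial that is exp-definable on an open interval is constant.*

*Proof.* Otherwise, on a subinterval, $\tan(\tau/2)$ is a root of a polynomial that has exp-definable coefficients and is nonzero for each $\tau$. By cell decomposition, on a smaller interval its real roots are finitely many continuous exp-definable functions with disjoint graphs. One of them equals $\tan(\tau/2)$. Then $\sin\tau$ is exp-definable there, a contradiction. For the last claim, absorb the values of the trigonometric polynomial into $\alpha_0$. ∎

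### 4.1 The cart–pendulum

Let $x=(x_1,x_2,\theta,\omega)$ collect the cart position and velocity and the pendulum angle and angular velocity. With masses $m_c,m_p$, length $L$, friction $b$ and gravity $g_0$, the Lagrangian model is
$$f+gu=\Big(x_2,\,0,\,\omega,\,\frac{g_0}L\sin\theta\Big)^{\!\top}+g(\theta)\big(u-bx_2+m_pL\omega^2\sin\theta-m_pg_0\sin\theta\cos\theta\big),$$
$$g(\theta)=\frac{(0,\,1,\,0,\,-\cos\theta/L)^\top}{m_c+m_p\sin^2\theta}.$$
The model printed in Furieri (2026) differs in the sign of the gravity term in $\dot x_2$.

Under the steady load $\bar w=-(g_0/L)\sin\bar\theta\,\mathbf e_4$, the system can rest at $\bar x=(\bar x_1,0,\bar\theta,0)$. For $|\bar\theta|<\pi/2$, the linearization there is controllable.

**Proposition 2.** *For every $K$ that stabilizes the upright linearization, the angle*
$$\theta_K=\arccos\frac{L(K_2-b)}{K_4}$$
*lies in $(0,\pi/2)$. Let $\theta_K<|\bar\theta|<\pi/2$, and let $\kappa$ be any $C^1$ feedback that makes $\bar x$ exponentially stable under the load $\bar w$. Start the target at $\bar x$, and let $W$ be a sufficiently small ball centred at $\bar w$. Then there is $\varepsilon_0>0$ such that every ungated policy with baseline $K$ and an exp-definable cell has $E(Q)\ge\varepsilon_0$, from any initial state.*

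*Proof.* The characteristic polynomial of the upright baseline loop, multiplied by $m_cL$, is
$$m_cL\zeta^4+\big(K_4-L(K_2-b)\big)\zeta^3+\big(K_3-(m_c+m_p)g_0-LK_1\big)\zeta^2+g_0(K_2-b)\zeta+g_0K_1.$$
Its coefficients are positive, so $K_1>0$ and $K_4>L(K_2-b)>0$.

We apply Remark 2. Assumption 1 holds for small $W$. Moreover $\chi>0$, because
$$\operatorname{tr}\mathcal A(\bar x)=\frac{K_2-b-K_4\cos\bar\theta/L}{m_c+m_p\sin^2\bar\theta}>0.$$

To check Assumption 2, put
$$Y=\operatorname{span}\{\mathbf e_2,\mathbf e_4\},\qquad J=\mathbf e_1\mathbf e_2^\top+\mathbf e_3\mathbf e_4^\top,\qquad \bar k=K_1\mathbf e_1+(K_2-b)\mathbf e_2.$$
Then $\mathcal A(x)$ is the value at $u=\kappa(x)$ of the analytic matrix function
$$J+g(\theta)\bar k^\top+(K_4+2m_pL\omega\sin\theta)\,g(\theta)\mathbf e_4^\top+y(x_2,\theta,\omega,u)\,\mathbf e_3^\top,\tag{9}$$
where $y\in Y$ and $\partial_uy=g'(\theta)$.

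Since $F'(\bar x)$ is invertible, $\partial_{x_1}\kappa(\bar x)\ne0$. Thus $(x_2,\theta,\omega,\kappa(x))$ covers an open set as $x$ ranges over $\mathcal R$. By analyticity, a common invariant subspace $S$ is invariant under the linear span of all values of (9). The points $g(0),g(\pi/2),g(\pi)$ are not collinear. Varying $u$, then $\omega$, then $\theta$ therefore shows that this span contains $Y\mathbf e_3^\top$, $Y\mathbf e_4^\top$, $Y\bar k^\top$ and $J$.

Take $0\ne v\in S$. If one of $v_3,v_4,\bar k^\top v$ is nonzero, then $S\supset Y+JY=\mathbb R^4$. Otherwise $v_2\ne0$, so $\bar k^\top Jv=K_1v_2\ne0$, and the same argument applies to $Jv$. Assumption 2 follows.

Finally, (6) would make a closed-loop vector field $V=f+gu$ exp-definable on a box. For any input, this field satisfies
$$LV_4+V_2\cos\theta-g_0\sin\theta=0.$$
Varying $\theta$ alone contradicts Lemma 1. ∎

### 4.2 A sharp threshold for boundedness

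The next example shows that the obstruction need not depend on the choice of target. Consider
$$\dot x_1=\sin x_2+w_1,\qquad \dot x_2=-\sin x_2\cos x_2+u+w_2.\tag{10}$$
One may read $x_1$ as a lateral offset, $x_2$ as a heading and $w_1$ as a cross-current. Fix
$$\eta=1/20,\qquad K=(-\eta,0),\qquad W=[-\rho,\rho]\times[-\eta,\eta].$$
A policy is *bounding* if every disturbance produces a bounded closed-loop state from rest.

**Proposition 3.** *Let $0<\rho\le0.95$.*

*i) There is a bounding policy of the form (5), and there is a bounding gated linear recurrent policy.*

*ii) A bounding ungated policy with an exp-definable cell exists if and only if $\rho<1/\sqrt2$. In that case it can be taken linear recurrent.*

*Proof. (Constructions)* For $\alpha>\epsilon>0$, take
$$\kappa=\sin x_2\cos x_2-\alpha(x_2+\epsilon x_1).$$
In the coordinates $y=\epsilon x_1$ and $\sigma=x_2+y$, the target loop is
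$$\dot y=\epsilon(\sin(\sigma-y)+w_1),\qquad\dot\sigma=-\alpha\sigma+w_2+\dot y.$$
Put $b_0=(\eta+2\epsilon)/\alpha$, and suppose $\arcsin\rho+2b_0<\pi/2$. Since $|\dot y|\le2\epsilon$, the rectangle
$$|\sigma|\le b_0,\qquad|y|\le\arcsin\rho+b_0$$
is forward invariant. On it, the Jacobian has negative definite symmetric part $\operatorname{diag}(-\epsilon\cos x_2,\,-\alpha+\epsilon\cos x_2)$. Hence Assumption 1 holds.

For $\alpha=1$ and $\epsilon=\eta$, we have $\kappa'(0)=K$ and $\arcsin(0.95)+0.3<\pi/2$. Statement i) follows from (5) with $s(e)=-e$, and from Proposition 1.

For this plant,
$$\mathcal A(x_2)=\begin{pmatrix}0&\cos x_2\\-\eta&-\cos2x_2\end{pmatrix},$$
which is Hurwitz for $|x_2|<\pi/4$. Let $\rho<1/\sqrt2$. For large $\alpha$ and small $\epsilon$, the variable $y$ stays in a fixed compact subset of $(-\pi/4,\pi/4)$. Let $\Sigma(y)$ solve
$$\mathcal A(-y)^\top\Sigma+\Sigma\mathcal A(-y)=-I.$$
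Along $\dot v=\mathcal A(\sigma-y)v$,
$$\tfrac d{dt}\,v^\top\Sigma(y)v\le-\big(1-O(b_0+\epsilon)\big)|v|^2.$$
Thus $\chi<0$ for a suitable target, and Theorem 1 supplies a bounding linear recurrent policy.

*(An open set of states shares one memory)* Take any ungated policy with an exp-definable cell, and apply Lemma A.4. If $p$ is normal to a fibre $\mathcal M_q$ at $\hat x$, then
$$p_1\sin(\hat x_2+e_2)+p_2\big(h(q,e)-\tfrac12\sin(2\hat x_2+2e_2)\big)\tag{11}$$
is exp-definable in $e\in U$. By Lemma 1, $p=\mathbf e_1$ is never normal. So the fibre dimension $k$ is at least $1$.

Suppose $k=1$. Normalize $p_2=1$, and subtract the expressions (11) at two points of one fibre. The readout cancels, leaving an exp-definable trigonometric polynomial in $e_2$. Its second harmonic must vanish, so the two values of $\hat x_2$ agree modulo $\pi$.

Hence $\partial/\partial\hat x_1$ is everywhere tangent to $\mathcal M$, and $\mathcal M$ is locally invariant under translation in $\hat x_1$. Its tangent spaces at $(\hat x,q)$ and $(\hat x+\tau\mathbf e_1,q)$ therefore coincide for small $\tau$. The tangent vectors $(G,a)$ at these points differ by $(-\eta\tau\mathbf e_2,0)$. So $\partial/\partial\hat x_2$ is also tangent, contradicting $k=1$.

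Thus $k=2$. A nonempty open set $O$ of plant states is reachable with the same memory $z$.

*(Unboundedness)* Let $\rho\ge1/\sqrt2$, and suppose the policy is bounding. From each state of $O$, restart the clock and apply $w_1=-1/\sqrt2$. Let $w_2$ alternate between $\pm\eta$ at integer times.

The residual $u-Kx=h(q,e)-Ke$ is the same for all these trajectories. They therefore solve a single nonautonomous planar equation, whose divergence is
$$2\sin^2x_2-1=2\dot x_1^2+2\sqrt2\,\dot x_1.$$
The Jacobian determinant of its flow is
$$\mathcal J(t)=\exp\Big(2\int_0^t\dot x_1^2\,d\tau+2\sqrt2\,\big(x_1(t)-x_1(0)\big)\Big).$$

The integral diverges. Otherwise Barbalat's lemma gives $\sin x_2\to1/\sqrt2$, so $x_2$ converges. But $\dot x_2-w_2$ is Lipschitz in time, being a $C^1$ function of the bounded closed-loop state. At every positive integer $j$, this gives
$$|x_2(j+\tau)-2x_2(j)+x_2(j-\tau)|\ge2\eta\tau-C\tau^2,$$
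which for a small fixed $\tau>0$ contradicts convergence.

So $\mathcal J(t)\to\infty$ at every point of $O$. For some $R$, the set $O_R\subset O$ of initial states with $\sup_t|x(t)|\le R$ has positive area. Its image at time $t$ has area $\int_{O_R}\mathcal J(t)\le\pi R^2$. This contradicts Fatou's lemma. ∎

## 5. Conclusions

Around a local baseline, completeness of a Youla parametrization and universality of a recurrent network do not together imply universality in closed loop. Under our assumptions, they do when $\chi<0$. When $\chi>0$, an accurate ungated policy needs an exact internal model. The gate, although unnecessary for exact completeness, can then decide whether a standard network keeps the state bounded at all.

The general critical case $\chi=0$ remains open, as do reducible families $\mathcal A$ and disturbances confined to a subspace. So does universality of static gates when $K\ne\kappa'(0)$. Our negative results concern cells and readouts driven by the innovation. They do not cover the additional dependence on $x$ that Furieri (2026) permits when $e\ne0$.

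## Appendix A. Proof of Theorem 1

Since $F(0)=0\in\operatorname{int}W$, every sufficiently slow curve in a small ball about $0$ solves (4) for some disturbance. By Assumption 1, every point of $\Omega$ can be steered into that ball, and hence to $0$. Flows are local homeomorphisms, so $\mathcal R$ is open. It is also connected, and any two of its points can be reached from each other.

### A.1 Universality

The first lemma is the argument of Boyd and Chua (1985), adapted to measurable disturbances.

**Lemma A.1.** *Let Assumption 1 hold, let $r$ be continuous with $r(0)=0$, and let $\lambda,\delta>0$. There are $N$ and a polynomial $P$ with $P(0)=0$ such that the memory of (3) satisfies $|P(z(t))-r(\xi(t))|\le\delta$ for all $w,t$. The same holds with $z$ replaced by finitely many convolutions $\varphi*w_i$, with $\varphi\in C_c^\infty(0,\infty)$.*

*Proof.* The set $\mathcal H$ of measurable histories $\omega:[0,\infty)\to W$ is compact and metrizable in the weak-* topology. Let $\Xi_T(\omega)$ be the state that (4) reaches from $0$ at time $T$ under $w(t)=\omega(T-t)$.

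Weak-* convergence implies uniform convergence of primitives on $[0,T]$, so $\Xi_T$ is continuous by Grönwall's inequality. By Assumption 1, $\Xi_T$ converges uniformly to a continuous map $\Xi$. With $w$ extended by zero, $\xi(t)=\Xi(w(t-\cdot))$.

The coordinates of $z$ span the convolutions of the components of $w$ with $e^{-j\lambda\tau}$, $1\le j\le N$. These kernels, over all $j\ge1$, have dense span in $L^1$, as does $C_c^\infty(0,\infty)$. Either family therefore separates the points of $\mathcal H$. Apply the Stone–Weierstrass theorem to $r\circ\Xi$ with tolerance $\delta/2$, and subtract the value at the zero history. ∎

**Lemma A.2.** *Let the transition matrices of $A(t)$ be bounded by $Ce^{-\gamma(t-\tau)}$, with $\gamma>0$. Suppose that $d(0)=0$ and that*
$$|\dot d-A(t)d|\le\frac{\gamma}{2C}|d|+\delta$$
*while $|d|\le d_0$. If $2C\delta/\gamma<d_0$, then $|d|\le2C\delta/\gamma$ at all times.*

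*Proof.* Until $|d|$ reaches $d_0$, variation of constants bounds its running maximum $\bar d$ by $\bar d/2+C\delta/\gamma$. Hence $d_0$ is never reached. ∎

Let $\chi<0$. Apply Lemma A.1 to $r(x)=\kappa(x)-Kx$, and choose $h=Ke+P(z)$. With $d=x-\xi$, we have $u-\kappa(\xi)=Kd+O(\delta)$. Therefore, while $|d|\le1$,
$$\dot d=\mathcal A(\xi)d+O(|d|^2+\delta),$$
with constants independent of $w$, $t$ and $P$. Since $\Gamma$ decays exponentially, Lemma A.2 gives $E(Q)=O(\delta)$.

### A.2 Every direction can be expanded

The next proof combines the irreducibility argument for linear inclusions (Barabanov, 1988) with a comparison of nearby trajectories in the spirit of Kalinin (2011).

**Lemma A.3.** *Let Assumptions 1 and 2 hold, with $\chi>0$. There is $T$ such that, for every $\xi_0\in\overline{\mathcal R}$ and $v\in\mathbb R^n$, some disturbance and some $t\le T$ give $|\Phi_{\xi_0,w}(t)v|\ge3|v|$.*

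*Proof.* Define the subspace
$$S(\xi_0)=\{v:\ \sup_{w,t}|\Phi_{\xi_0,w}(t)v|<\infty\}.$$
Concatenating disturbances gives
$$\Phi_{\xi_0,w}(t)S(\xi_0)\subset S(\xi(t)).\tag{12}$$
By mutual reachability, $\dim S$ is constant on $\mathcal R$, and (12) is an equality there.

*The subspace is $C^1$ on $\mathcal R$.* Fix $\xi_0\in\mathcal R$ and a small $t>0$. The map from a constant disturbance $\bar w$ near $0$ to the state $\xi(t;\xi_0,\bar w)$ has derivative $tI+o(t)$, so it is a local $C^1$ diffeomorphism. Also, $\Phi_{\xi_0,\bar w}(t)$ is $C^1$ in $(\xi_0,\bar w)$, because $F$ and $\mathcal A$ are $C^1$. By (12), $S$ is $C^1$ near $\xi(t;\xi_0,0)$. Pulling back along the undisturbed flow shows that it is $C^1$ near $\xi_0$.

*The subspace is constant and invariant.* Let $\Pi(x)$ be the orthogonal projector onto $S(x)^\perp$. For $v\in S(x)$, differentiate $\Pi(\xi(t))\Phi_{x,\bar w}(t)v=0$ at $t=0$:
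$$\Pi'(x)[F(x)+\bar w]\,v+\Pi(x)\mathcal A(x)v=0\qquad\text{for all }\bar w\in W.$$
Since $W$ has interior, every directional derivative $Z$ of $\Pi$ vanishes on $S(x)$. Thus $Z=Z\Pi$ and, by symmetry, $Z=\Pi Z$. Differentiating $\Pi^2=\Pi$ gives $Z=Z\Pi+\Pi Z=2Z$, so $Z=0$.

Hence $S$ is constant on $\mathcal R$ and invariant under every $\mathcal A(x)$. By Assumption 2, it is $\{0\}$ or $\mathbb R^n$.

*The subspace is not $\mathbb R^n$.* Suppose it is. Then $\|\Phi_{0,w}(t)\|\le C_0$ for all $w,t$. Let $\Lambda=\max_\Omega\|\mathcal A\|$, and take $\xi_0\in\mathcal R$ and $\tau>0$.

By first waiting at $0$, we can reach $\xi_0$ in time at least $\tau$. Apply only the last $\tau$ time units of that disturbance, starting from $0$. This leads to a point $\tilde\xi_0$ such that
$$|\xi_0-\tilde\xi_0|\le c\,\operatorname{diam}(\Omega)\,e^{-\mu\tau},\qquad\|\Phi_{\tilde\xi_0,w}(t)\|\le C_0e^{\Lambda\tau}\quad\text{for all }w,t.$$
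Under a common disturbance, the values of $\mathcal A$ along the trajectories from $\xi_0$ and $\tilde\xi_0$ differ by $O(e^{-\mu(\tau+t)})$ at time $t$.

For any $\gamma>\chi$, we have $\Gamma(t)\le C_\gamma e^{\gamma t}$. Variation of constants then bounds the difference of the two transition matrices by $C_\gamma'e^{\gamma t-\mu\tau}$. Consequently,
$$\Gamma(t)\le C_0e^{\Lambda\tau}+C_\gamma'e^{\gamma t-\mu\tau}.$$
Choose $\vartheta>0$ with $\Lambda\vartheta<\chi$, and set $\tau=\vartheta t$ and $\gamma=\chi+\mu\vartheta/2$. Both terms have exponential rate below $\chi$, a contradiction.

Therefore $S(0)=\{0\}$. Every point of $\overline{\mathcal R}$ can be steered to $0$, so (12) gives $S=\{0\}$ on $\overline{\mathcal R}$. Each pair consisting of $\xi_0\in\overline{\mathcal R}$ and a unit vector $v$ thus admits $w,t$ with $|\Phi_{\xi_0,w}(t)v|>3$. This inequality persists for nearby pairs, and compactness gives $T$. ∎

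### A.3 The memory determines the plant state

Suppose $E(Q)\le\varepsilon$, where $0<\varepsilon\le1$. Suppose also that two disturbance histories, possibly of different lengths, lead to the same $z$ but to plant states $x^1\ne x^2$. Continue both with a common disturbance, and let $\xi^1,\xi^2$ be the corresponding target states.

The memories remain equal. Since $u=Kx+h(q,e)-Ke$, the difference $d=x^2-x^1$ satisfies $u^2-u^1=Kd$. Hence $\dot d=\tilde A(t)d$, where
$$\tilde A=\int_0^1\Big(f'+\sum_iu_i^1g_i'\Big)(x^1+\tau d)\,d\tau+g(x^2)K.$$
In particular, $d$ never vanishes.

Wait until $c\,\operatorname{diam}(\Omega)e^{-\mu t}\le\varepsilon$. From then on, every common continuation satisfies
$$|d|\le3\varepsilon,\qquad\|\tilde A(t)-\mathcal A(\xi^1(t))\|\le C_1\varepsilon.\tag{13}$$
The constant $C_1$ depends only on $f,g,\kappa,K$ and $\overline{\mathcal R}$.

By Grönwall's inequality, there is $\varepsilon_0\in(0,1]$, independent of the policy, with the following property. If $\varepsilon\le\varepsilon_0$, the transition matrices of $\tilde A$ and $\mathcal A(\xi^1)$ differ by at most $1$ over any interval of length at most $T$.

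Lemma A.3, applied at the current $\xi^1$ and $d$, then gives a continuation that at least doubles $|d|$. Repeating this finitely many times contradicts (13). This proves i).

### A.4 The cell reproduces the plant

In the coordinates $(\hat x,q,e)$, the closed loop is
$$\dot{\hat x}=G(\hat x,q,e),\qquad\dot q=a(q,e),\qquad\dot e=s(e)+w,$$
where
$$G(\hat x,q,e)=f(\hat x+e)+g(\hat x+e)\big(K\hat x+h(q,e)\big)-s(e).$$
The following lemma uses the maximal-manifold argument of Krener (1974). It requires neither Assumption 1 nor Assumption 2.

**Lemma A.4.** *For every ungated policy, there are a nonempty $C^1$ manifold $\mathcal M\subset\mathbb R^n\times\mathbb R^{n_q}$ and a box $U\subset\mathbb R^n$ with the following properties.*

1. *Every point of $\mathcal M\times U$ is reachable.*
2. *For each $e\in U$, the vector field $(G,a)$ is tangent to $\mathcal M$.*
3. *The nonempty fibres $\mathcal M_q=\{\hat x:(\hat x,q)\in\mathcal M\}$ are manifolds of one common dimension $k$.*
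4. *If $p$ is normal to $\mathcal M_q$ at $\hat x$, there is a vector $\ell$ such that $p^\top G(\hat x,q,e)=\ell^\top a(q,e)$ for all $e\in U$.*

*Proof.* Among the nonempty embedded $C^1$ manifolds contained in the reachable set, take $\mathcal N$ of maximal dimension. For every constant disturbance, the closed-loop vector field is tangent to $\mathcal N$. Otherwise, flowing a piece of $\mathcal N$ for small positive times would produce a reachable manifold of higher dimension.

Subtracting these vector fields shows that every direction $\partial/\partial e_i$ is tangent to $\mathcal N$. Write $\mathcal N$ locally as a graph over one of its tangent spaces. The graph function has zero derivative in $e$, so locally $\mathcal N=\mathcal M\times U$. This gives the first two properties.

Shrink $\mathcal M$ to an open subset on which the projection to $q$ has maximal rank. The constant rank theorem gives the third property.

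For the last property, the functional $(v_{\hat x},v_q)\mapsto p^\top v_{\hat x}$ on the tangent space of $\mathcal M$ vanishes whenever $v_q=0$. It therefore equals $\ell^\top v_q$ for some $\ell$. Evaluate it at the tangent vectors $(G,a)$. ∎

If $E(Q)<\varepsilon_0$, statement i) makes every nonempty fibre a single point. Every $p$ is then normal. Fix $(\hat x_0,q_0)\in\mathcal M$, and apply the last property with $p=\mathbf e_1,\dots,\mathbf e_n$. This gives a matrix $H$ with $G(\hat x_0,q_0,e)=Ha(q_0,e)$ on $U$, which is (6). ∎
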